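# ClipCert: Deterministic Certificates for Smooth GNNs with Diffuse Influence, and a One-Hop Limit for Oblivious Voting on Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can mislead a graph neural network (GNN) by editing edges, nodes and features together. The leading certified defenses against such *arbitrary perturbations* divide the graph and let the parts vote. We ask how much accuracy this costs, and whether the cost is necessary. Our attacker may delete, inject or rewrite any $r$ nodes other than the target, with any number of incident edges.

We first study the two-class contextual stochastic block model with fixed signal strengths and average degree $\ln n\le d\le n/\ln n$. Consider any defense that chooses its parts and base classifiers independently of the test graph and certifies by counting votes. As $r\to\infty$, its certified accuracy is asymptotically at most the best accuracy obtainable from *one hop* of the graph.

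We then give ClipCert, a deterministic defense for GNNs with bounded smooth updates. Suppose the clean graph has bounded spectral norm and no non-target node has first-order influence above $\tau$. Then ClipCert reproduces the clean output exactly, and any attack moves that output by $O(\tau r)$, with a constant exponential in the depth. On the block model it comes within any $\varepsilon>0$ of the *unattacked Bayes accuracy* while certifying $\Omega_\varepsilon(\sqrt d)$ perturbations. The order $\sqrt d$ is optimal among all classifiers.

## 1 Introduction

A GNN classifies a node by collecting evidence over several hops. An attacker can use the same paths, by changing edges and features [5] or by injecting nodes [6]. Heuristic defenses often fail against adaptive attacks [7], so there is a need for certified ones.

GNNCert [2] hashes a graph into subgraphs and certifies their majority vote. AGNNCert [1] extends this approach to simultaneous edge, node and feature perturbations, and its node-centric version tolerates malicious nodes of any degree. Randomized smoothing [3, 4] votes over random subgraphs. These works leave three questions open.

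1. Division breaks most paths of length two or more. Can a better base classifier or a better division recover the lost information?
2. Can a network be certified against arbitrary perturbations without changing its clean predictions?
3. How large a perturbation can any classifier tolerate at nearly full accuracy?

**Our work:** We answer the second question for smooth GNNs, under a condition on the graph that can be checked. We answer the first, for divisions chosen independently of the graph, and the third on a standard random model of node classification.

Our defense, ClipCert, has three steps.

- **Step I: Prune.** Delete nodes until the aggregation matrix has small spectral norm.
- **Step II: Subtract excess influence.** Run a backward pass from the target, clip each node's influence in each layer, and subtract the linear effect of the part clipped off.
- **Step III: Certify.** Compare the margin of the prediction with the clipping level.

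The analysis rests on the following fact. After pruning, an attack on $r$ nodes moves the hidden states by $O(\sqrt r)$ in Euclidean norm. Its nonlinear effects are quadratic in this displacement and are weighted by influences of size at most $\tau$, so they total $O(\tau r)$. Only the linear effect can be larger, and the backward pass measures it.

**The one-hop limit:** A vote that certifies $r$ nodes has so much slack that it can be estimated from the features, the target's edges and a $1/r$ fraction of the other node pairs. This holds on every graph. In the block model, those pairs carry almost no useful information.

**Evaluation:** Our evaluation is theoretical. Let $\alpha_0<\alpha_1<\alpha_*$ be the limiting optimal accuracies from the target's own feature, from one hop, and from the whole graph. For one choice of parameters, $\alpha_1<54\%$ and $\alpha_*>99.7\%$.

| Perturbation size | Best oblivious voting certificate | Best of all classifiers |
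|---|---|---|
| $r\to\infty$ and $r=o(\sqrt d)$ | $\alpha_1$ | $\alpha_*$, approached by ClipCert |
| $r\ge\lambda\sqrt d$ | $\alpha_0$ | $\alpha_0$ |

*Table 1: Limiting certified accuracy in the model of Section 4.1, with fixed graph signal $\lambda$ and $\ln n\le d\le n/\ln n$.*

**Contributions:**

- We give a deterministic certificate for smooth GNNs on every graph with bounded spectral norm and small influences. It needs no retraining (Theorem 1).
- On the block model, we show that this certificate approaches the Bayes accuracy at a perturbation size of optimal order (Theorems 2, 3 and 5).
- On the same model, we determine the accuracy that oblivious voting can certify for $1\ll r\ll\sqrt d$ (Theorem 4).

## 2 Background and Problem Definition

### 2.1 Graph Neural Networks

A graph $G=(V,A,X)$ has features $x_i$ and a real aggregation matrix $A$ with zero diagonal. For an unweighted graph, $A_{ij}$ is a fixed function of whether $ij$ is an edge. A $K$-layer GNN computes

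$$h_i^0=\phi_0(x_i),\qquad z_i^\ell=\sum_jA_{ij}h_j^{\ell-1},\qquad h_i^\ell=\phi_\ell(x_i;h_i^{\ell-1},z_i^\ell).\tag{1}$$

For $L\ge1$, we call the GNN **$L$-smooth** if:

- every $\phi_\ell$ takes values in the unit ball of $\mathbb R^q$;
- for $\ell\ge1$ and every $x$, the Jacobian $[P\;Q]$ of $(h,z)\mapsto\phi_\ell(x;h,z)$ has operator norm at most $L$ and is $L$-Lipschitz in that norm.

Affine layers followed by tanh or sigmoid qualify after rescaling. We write $P_i^\ell,Q_i^\ell$ for the Jacobian blocks at node $i$ in layer $\ell$.

The class scores of the target $v$ are coordinates of $h_v^K$. The difference between the two largest is $\operatorname{gap}(G)$. For graph classification, $v$ is an extra node that reads all others.

For an aggregation matrix, $\|A\|$ is the spectral norm. Vectors have the Euclidean norm, and the influence matrices below have the Frobenius norm. For a family $y$ indexed by nodes, $\|y\|_U^2=\sum_{i\in U}\|y_i\|^2$.

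### 2.2 Adversarial Attacks on GNNs

We call $G'$ an **$r$-perturbation** of $G$ if $G-B=G'-B$ for some set $B$ of at most $r$ nodes with $v\notin B$. Nodes of $B$ may be deleted, injected or rewritten, with any features and incident weights.

An edited edge, even one at $v$, costs at most one node of $B$. So this model contains the node-centric budget of [1], provided the target and its own features are kept.

### 2.3 Voting-based Certified Defenses

Take the labels to be $\pm1$. An **oblivious voting defense** predicts the sign of

$$\operatorname{vote}(G)=\sum_{S\subseteq V\setminus\{v\}}w_S\,f_S\big(G[S\cup\{v\}]\big),\qquad w_S\ge0,\quad\sum_{S\ni u}w_S\le1\ \ (u\ne v).\tag{2}$$

The base classifiers $f_S$ are arbitrary functions into $[-1,1]$. They and the weights are chosen independently of the test graph. Certifying size $r$ by counting votes requires at least $|\operatorname{vote}(G)|\ge r$, as the following cases show.

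- **Node-centric AGNNCert [1].** The sets $S$ are the hash classes, with weight one. Only nodes of $S$ send messages in the corresponding subgraph. The certificate requires $|\operatorname{vote}|\ge2r$. Overlapping divisions [10] are covered by scaling the weights.
- **Node-deletion smoothing**, including Bi-RS [3] against nodes of unbounded degree. If each node is kept with probability $\pi$, put $w_S=\Pr(S)/\pi$ and absorb any other noise into $f_S$. Every sample containing an injected node may vote wrongly. The smoothed margin must therefore be at least $(1-\pi)^{-r}-1\ge r\pi$.

Edge-centric hashing charges for each edge of a malicious node, so it does not certify this attack model.

### 2.4 Problem Statement

**Threat model:** The attacker knows the graph, the labels and the defense. It has unlimited computing power and may choose a different attack for each target.

**Defense goal:** We want a deterministic classifier that keeps the clean prediction of a given GNN and certifies it for as large an $r$ as possible.

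## 3 Our Influence-based Defense: ClipCert

### 3.1 Overview

Fix $k\in\{1,\dots,K\}$. For $j\ne v$ and $0\le\ell<k$, the **influence** $a_j^\ell\in\mathbb R^{q\times q}$ is the derivative of $z_v^k$ with respect to $h_j^\ell$, with the target's own states held fixed. We suppress $k$ in the notation. Backpropagation gives

$$a_j^{k-1}=A_{vj}I,\qquad a_j^{\ell-1}=a_j^\ell P_j^\ell+\sum_{i\ne v}A_{ij}\,a_i^\ell Q_i^\ell.\tag{3}$$

The defense has two parameters, $\Lambda\ge1$ and $\tau>0$, fixed in advance. We call $(G,v)$ **$(\Lambda,\tau)$-diffuse** if $\|A\|\le\Lambda$ and $\|a_j^\ell\|\le\tau$ for all $k,\ell$ and $j\neq v$. Only the clean graph has to be diffuse.

Tildes mark the quantities computed by ClipCert on its input.

**Step I: prune.** Give each non-target node a charge of zero. While the matrix on the remaining non-target nodes has norm above $4\Lambda$, take its top unit singular vectors $\xi,\zeta$. Raise the charge of each node $i$ at rate $\xi_i^2+\zeta_i^2$ until some charge reaches one. Delete all nodes with charge one. Charges carry over between rounds.

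**Step II: subtract excess influence.** Run (1) on the pruned graph, changing only the target's aggregation. Let $\operatorname{clip}$ be the projection onto the Frobenius ball of radius $2\tau$. In layer $k$, compute

$$\tilde a_j^{k-1}=\tilde A_{vj}I,\qquad g_j^\ell=\operatorname{clip}(\tilde a_j^\ell),\qquad \tilde a_j^{\ell-1}=g_j^\ell\tilde P_j^\ell+\sum_{i\ne v}\tilde A_{ij}\,g_i^\ell\tilde Q_i^\ell,\tag{4}$$

and use

$$\tilde z_v^k=\sum_j\tilde A_{vj}\tilde h_j^{k-1}-\sum_{\ell=0}^{k-1}\sum_{j\ne v}(\tilde a_j^\ell-g_j^\ell)\,\tilde h_j^\ell.\tag{5}$$

The output is $\tilde h_v^K$.

**Step III: certify.** Check whether the input is diffuse. If it is, report the size given by Theorem 1. Otherwise report no certificate.

### 3.2 Spectral Pruning

**Lemma 1.** *If $\|A\|\le\Lambda$, then Step I deletes at most $4r$ nodes from any $r$-perturbation of $G$.*

*Proof.* Let $M$ be the current matrix and $\nu=\|M\|>4\Lambda$, so that $M\zeta=\nu\xi$ and $M^\top\xi=\nu\zeta$. Subscripts $B$ and $o$ denote restriction to $B$ and to its complement. The block of $M$ outside $B$ is a submatrix of $A$. Hence

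$$\nu=\xi_o^\top M\zeta_o+\xi_B^\top M\zeta+\xi^\top M\zeta_B-\xi_B^\top M\zeta_B\le\Lambda+\tfrac32\nu\big(\|\xi_B\|^2+\|\zeta_B\|^2\big).$$

Thus $B$ is charged at rate at least $1/2$, while the total rate is $2$. The nodes of $B$ receive charge at most $r$ in all. The total charge is therefore at most $4r$, and each deleted node holds one unit. ∎

### 3.3 Subtracting Excess Influence

We compare two graphs under the following conditions.

- $G$ has nodes $\{v\}\cup U\cup D$, and $\|A\|\le\Lambda$.
- $\tilde G$ has nodes $\{v\}\cup U\cup J$, and its matrix on $U\cup J$ has norm at most $4\Lambda$.
- The graphs agree on $\{v\}\cup U$, and $|D|,|J|\le s$ for some $s\ge1$.

A rewritten node is treated as two nodes, one in $D$ and one in $J$. On $\tilde G$, the non-target states follow (1), and the target's states may be any vectors in the unit ball. Put

$$\kappa=13L\Lambda,\qquad R=\kappa^K.$$

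For $i\in U\cup\{v\}$ let $\delta_i^\ell=\tilde h_i^\ell-h_i^\ell$, and for $i\in D$ let $\delta_i^\ell=-h_i^\ell$. For $i\in U$,

$$\tilde z_i^\ell-z_i^\ell=\sum_{j\in U\cup D}A_{ij}\delta_j^{\ell-1}+A_{iv}\delta_v^{\ell-1}+\sum_{j\in J}\tilde A_{ij}\tilde h_j^{\ell-1}.\tag{6}$$

Write $e_i^\ell=(\delta_i^{\ell-1},\tilde z_i^\ell-z_i^\ell)$ for the change in the input of $\phi_\ell$.

**Bounding the change in the forward pass:**

**Lemma 2.** *For $1\le\ell\le K$, we have $\|\delta^\ell\|_U\le L\|e^\ell\|_U\le\kappa^\ell\sqrt s$.*

*Proof.* The first inequality is the Lipschitz bound on $\phi_\ell$. By (6),

$$\|\tilde z^\ell-z^\ell\|_U\le\Lambda\big(\|\delta^{\ell-1}\|_U+\sqrt s+2\big)+4\Lambda\sqrt s.$$

So $\|e^\ell\|_U\le2\Lambda\|\delta^{\ell-1}\|_U+7\Lambda\sqrt s$. Induct, starting from $\|\delta^0\|_U=0$. ∎

**Bounding the change in the backward pass:** Fix $k$, and write $b_i^\ell=a_i^\ell Q_i^\ell$ and $\tilde b_i^\ell=g_i^\ell\tilde Q_i^\ell$. The next bound carries an extra factor $\tau$.

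**Lemma 3.** *Suppose $\|a_j^m\|\le\tau$ for all $j\ne v$ and $\ell\le m<k$. Then $\|\tilde a^\ell-a^\ell\|_U\le\tau R^2\sqrt s$. If $\ell\ge1$, then also $\|\tilde b^\ell-b^\ell\|_U\le\tau R^2\sqrt s$.*

*Proof.* Let $\Delta_m=\|\tilde a^m-a^m\|_U$, so that $\Delta_{k-1}=0$. Take $m\ge\max(\ell,1)$. Clipping is $1$-Lipschitz and fixes each $a_j^m$, so $\|g^m-a^m\|_U\le\Delta_m$. From

$$\tilde b_i^m-b_i^m=(g_i^m-a_i^m)\tilde Q_i^m+a_i^m(\tilde Q_i^m-Q_i^m)$$

and Lemma 2, we get

$$\|\tilde b^m-b^m\|_U\le L\Delta_m+\tau L\|e^m\|_U\le L\Delta_m+\tau R\sqrt s.\tag{7}$$

The same bound holds with $P$ in place of $Q$.

Now subtract (3) from (4) on $U$. The terms with $i\in J$ have norm at most $4\Lambda\cdot2\tau L\sqrt s$, and those with $i\in D$ at most $\Lambda\tau L\sqrt s$. Hence

$$\Delta_{m-1}\le(1+\Lambda)(L\Delta_m+\tau R\sqrt s)+9L\Lambda\tau\sqrt s\le2L\Lambda\Delta_m+11L\Lambda\tau R\sqrt s.$$

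By induction, $\Delta_\ell\le\kappa^{k-1-\ell}\tau R\sqrt s$. Both claims follow from this, (7) and $2L\kappa^{K-1}\le R$. ∎

**Bounding the error of the corrected aggregation:** Let $\epsilon_m=\|\delta_v^m\|$.

**Lemma 4.** *If $(G,v)$ is $(\Lambda,\tau)$-diffuse, then the vector (5) satisfies*

$$\|\tilde z_v^k-z_v^k\|\le\tfrac12KR^4\tau s+\Lambda\sum_{m=0}^{k-2}\kappa^{k-1-m}\epsilon_m.$$

*Proof.* Let $\hat z=\sum_j\tilde A_{vj}\tilde h_j^{k-1}$ be the uncorrected aggregate, and put $F_\ell=\sum_{j\in U\cup D}a_j^\ell\delta_j^\ell$. Then

$$\hat z-z_v^k=F_{k-1}+\sum_{j\in J}\tilde a_j^{k-1}\tilde h_j^{k-1},\qquad\|F_0\|\le\tau s.$$

For $1\le\ell<k$ and $i\in U\cup D$, define the linearized update

$$y_i=P_i^\ell\delta_i^{\ell-1}+Q_i^\ell\sum_{j\in U\cup D}A_{ij}\delta_j^{\ell-1}.$$

The linear map $\delta^{\ell-1}\mapsto y$ has norm at most $2L\Lambda$. By (3),

$$F_\ell-F_{\ell-1}=\sum_{i\in U\cup D}a_i^\ell(\delta_i^\ell-y_i).$$

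For $i\in U$, Taylor's theorem and (6) give

$$\delta_i^\ell-y_i=\rho_i+A_{iv}Q_i^\ell\delta_v^{\ell-1}+Q_i^\ell\sum_{j\in J}\tilde A_{ij}\tilde h_j^{\ell-1},\qquad\|\rho_i\|\le\tfrac L2\|e_i^\ell\|^2.$$

So $F_\ell-F_{\ell-1}$ has four parts.

*(a) Deleted nodes.* Lemma 2 gives $\|y\|_{U\cup D}\le2L\Lambda(\kappa^{\ell-1}+1)\sqrt s\le R\sqrt s$. Also $\|\delta^\ell\|_D\le\sqrt s$ and $\|a^\ell\|_D\le\tau\sqrt s$. By Cauchy–Schwarz, the terms with $i\in D$ contribute at most $2R\tau s$.

*(b) Taylor remainders.* These contribute at most $\frac12\tau L\|e^\ell\|_U^2\le\frac12R^2\tau s$.

*(c) The target's messages.* The family $(A_{iv}Q_i^\ell\delta_v^{\ell-1})_{i\in U}$ has norm at most $L\Lambda\epsilon_{\ell-1}$. Summing it against $a^\ell$ amounts to applying $k-1-\ell$ linearized layers and then row $v$ of $A$. The result has norm at most $\Lambda\kappa^{k-\ell}\epsilon_{\ell-1}$.

*(d) Injected nodes.* These contribute $\sum_{j\in J}t_j\tilde h_j^{\ell-1}$, where $t_j=\sum_{i\in U}\tilde A_{ij}b_i^\ell$. This part can be large, but (4) approximates its coefficients:

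$$\tilde a_j^{\ell-1}-t_j=g_j^\ell\tilde P_j^\ell+\sum_{i\in U}\tilde A_{ij}(\tilde b_i^\ell-b_i^\ell)+\sum_{i\in J}\tilde A_{ij}\tilde b_i^\ell.$$

By Lemma 3,

$$\|\tilde a^{\ell-1}-t\|_J\le(2L+4\Lambda R^2+8L\Lambda)\tau\sqrt s\le5\Lambda R^2\tau\sqrt s.$$

So this part is within $5\Lambda R^2\tau s$ of $\sum_{j\in J}\tilde a_j^{\ell-1}\tilde h_j^{\ell-1}$.

Summing the four parts over $\ell$ gives

$$\Big\|\hat z-z_v^k-\sum_{\ell=0}^{k-1}\sum_{j\in J}\tilde a_j^\ell\tilde h_j^\ell\Big\|\le8K\Lambda R^2\tau s+\Lambda\sum_{m=0}^{k-2}\kappa^{k-1-m}\epsilon_m.\tag{8}$$

It remains to compare the double sum in (8) with the correction in (5), which is computed without knowing $J$. On $J$, the two differ by $\sum_{j\in J}g_j^\ell\tilde h_j^\ell$, of norm at most $2\tau s$ per layer. For $j\in U$, the inequality $(t-\tau)_+\le t^2/(4\tau)$ gives

$$\|\tilde a_j^\ell-g_j^\ell\|=(\|\tilde a_j^\ell\|-2\tau)_+\le(\|\tilde a_j^\ell-a_j^\ell\|-\tau)_+\le\frac{\|\tilde a_j^\ell-a_j^\ell\|^2}{4\tau}.$$

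By Lemma 3, the correction on $U$ thus has norm at most $\frac14R^4\tau s$ per layer. Since $8\Lambda R^2+2\le\frac14R^4$, the lemma follows. ∎

### 3.4 Deriving the Robustness Guarantee

**Theorem 1 (Certified Robustness against Arbitrary Perturbation).** *Let the GNN be $L$-smooth with $K$ layers, and let $(G,v)$ be $(\Lambda,\tau)$-diffuse. Put $C=(13L\Lambda)^{6K}$. For every integer $r\ge0$ and every $r$-perturbation $G'$ of $G$,*

$$\|\tilde h_v^K(G')-h_v^K(G)\|\le C\tau r.$$

*In particular, ClipCert reproduces the GNN's output on $G$, and it predicts the same label on $G'$ whenever*

$$r<\frac{\operatorname{gap}(G)}{2C\tau}.$$

*Proof.* If $r=0$, no node is pruned. By induction on $k$, nothing is clipped, so the outputs agree.

Let $r\ge1$, and let $\tilde G$ be $G'$ after pruning. By Lemma 1, the conditions of Section 3.3 hold with $s=5r$. We have $\epsilon_0=0$ and $\epsilon_k\le L(\epsilon_{k-1}+\|\tilde z_v^k-z_v^k\|)$. Lemma 4 gives

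$$\epsilon_k\le E+\sum_{m<k}\kappa^{k-m}\epsilon_m,\qquad E=\tfrac52LKR^4\tau r.$$

By induction, $\epsilon_k\le(2\kappa)^kE$. Since $\frac52LK2^K\le\kappa^K$, we get $\epsilon_K\le\kappa^{6K}\tau r$. Each class score moves by at most $\epsilon_K$, which proves the last claim. ∎

*Remark:*

- The constant does not depend on the number of nodes, or on the degrees, weights and features of the malicious nodes. The graph may have any number of short cycles.
- The prediction uses one forward pass, $K$ matrix-valued backward passes and at most $4r+1$ top singular vector computations. It does not need to know $r$.
- Suppose the absolute row and column sums of $A$ are at most $\Lambda$. Then (3) shows that $(G,v)$ is diffuse with $\tau=\sqrt q\,(2L\Lambda)^K\max_j|A_{vj}|$. For a fixed network and fixed $\Lambda$, weights $1/d$ certify $\Omega(d\cdot\operatorname{gap})$ perturbations. Mean pooling over $n$ nodes certifies $\Omega(n\cdot\operatorname{gap})$ for graph classification.

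## 4 Certified Accuracy on Random Graphs

### 4.1 Settings

**Data model:** We use a scalar-feature version of the contextual stochastic block model [24]. Fix $\lambda,\mu>0$, and let $n\to\infty$ with $\ln n\le d\le n/\ln n$. Put $p=d/n$ and $\theta=\lambda/\sqrt d$.

- The labels $\sigma_i\in\{\pm1\}$ are independent and uniform.
- The features are $x_i=\mu\sigma_i+\sqrt\mu Z_i$, with independent standard Gaussians $Z_i$.
- Given the labels, each pair $ij$ is independently an edge with probability $p(1+\theta\sigma_i\sigma_j)$.

In this scaling the graph is informative, but does not determine the labels. Our GNNs use $A_{ij}=(\mathbb 1[ij\text{ is an edge}]-p)/\sqrt d$ for $i\ne j$. All results in this section assume this model.

**Evaluation metric:** *Robust accuracy* at $r$ is the probability that the classifier outputs $\sigma_v$ on every $r$-perturbation. *Certified accuracy* is the probability that it outputs $\sigma_v$ and certifies size $r$. It is at most the robust accuracy.

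**Reference accuracies:** Let $Z$ be standard Gaussian, with distribution function $\Phi$. Define

$$\Psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z),\qquad\gamma_0=\mu,\qquad\gamma_{t+1}=\mu+\lambda^2\Psi(\gamma_t).$$

The sequence increases strictly to the unique fixed point $\gamma_*$. Put $\alpha_t=\Phi(\sqrt{\gamma_t})$ and $\alpha_*=\Phi(\sqrt{\gamma_*})$.

Appendix A proves these facts, along with $\gamma_1\le(1+\lambda^2)\mu$ and $\gamma_*\ge\lambda^2-1$. So $\lambda=3$ and $\mu=10^{-3}$ give $\alpha_1<0.54$ and $\alpha_*>0.997$.

### 4.2 ClipCert against Arbitrary Perturbation

The absolute row sums of $A$ are now of order $\sqrt d$, so the simple bound in the last remark is too weak. Influences are nevertheless small, because of cancellation.

**Theorem 2 (Random Graphs Are Diffuse).** *For every fixed $L$-smooth GNN, there are constants $\Lambda,c_0$ such that $(G,v)$ is $(\Lambda,c_0/\sqrt d)$-diffuse with probability $1-o(1)$.*

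*Proof.* See Appendix B.

**Theorem 3 (Near-Bayes Accuracy at Size $\sqrt d$).** *For every $\varepsilon>0$, there are a smooth GNN and a constant $c>0$ with the following property. For all large $n$, ClipCert with the parameters of Theorem 2 has certified accuracy at least $\alpha_*-\varepsilon$ at every $r\le c\sqrt d$.*

*Proof.* See Appendix C.

### 4.3 Comparing ClipCert with Voting Defenses

We first bound the accuracy at $v$ in terms of what is known about the other labels. Let $O$ be any function of $G-v$ and of independent randomness.

Choose $t$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$, and draw $t$ independent uniform non-target nodes. Call these nodes *pinned*. Let $O^+$ consist of $O$, the pinned nodes and their labels. Put

$$m_u=\mathbb E[\sigma_u\mid O^+],\qquad\bar\omega=\frac1n\sum_{u\ne v}\mathbb E\,m_u^2.$$

**Lemma 5.** *Let $\mathcal F$ consist of $O^+$, $x_v$ and the edges at $v$. Uniformly in $O$, no rule based on $\mathcal F$ has accuracy above $\Phi(\sqrt{\mu+\lambda^2\bar\omega})+o(1)$. Moreover,*

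$$\mathbb E\big[\mathbb E[\sigma_v\mid\mathcal F]^2\big]\le\Psi(\mu+\lambda^2\bar\omega)+o(1).$$

*Proof.* See Appendix D.

Take $O$ to be the features of the non-target nodes. The lemma then bounds the accuracy of every one-hop rule by $\alpha_1+o(1)$. Voting certificates obey the same bound.

**Theorem 4 (One-Hop Limit of Oblivious Voting).** *Uniformly over all defenses of the form (2) and all $r\ge1$,*

$$\Pr\big[\sigma_v\operatorname{vote}(G)\ge r\big]\le\Phi\Big(\sqrt{\gamma_1+2\lambda^4/r}\Big)+\frac1r+o(1).$$

*So the accuracy certified by counting votes is at most $\alpha_1+o(1)$ when $r\to\infty$. For every $r=o(\sqrt d)$, some oblivious voting defense certifies accuracy $\alpha_1-o(1)$.*

*Proof.* Discard the sets of weight zero. Sample each nonempty $S$ independently with probability

$$\pi_S=\min\Big\{1,\frac{nw_S}{r|S|}\Big\},$$

and take $\pi_\emptyset=1$. Let $Y$ be the sum of $w_Sf_S/\pi_S$ over the sampled sets.

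By (2), $\sum_Sw_S|S|\le n$. For every fixed $G$, the variable $Y$ therefore has mean $\operatorname{vote}(G)$ and variance at most

$$\sum_{\pi_S<1}\frac{w_S^2}{\pi_S}\le\frac rn\sum_Sw_S|S|\le r.$$

Chebyshev's inequality gives

$$\Pr[\sigma_vY>0]\ge\Pr[\sigma_v\operatorname{vote}(G)\ge r]-1/r.\tag{9}$$

Let $\Pi$ be the set of pairs contained in some sampled set. Then

$$\mathbb E\sum_u\deg_\Pi(u)\le\sum_S\pi_S|S|^2\le n^2/r.\tag{10}$$

Let $O$ consist of the sample, the non-target features and the edge indicators on $\Pi$. The variable $Y$ is a function of $O$, $x_v$ and the edges at $v$, so Lemma 5 applies to its sign.

To bound $\bar\omega$, fix $u\ne v$. It is pinned with probability $o(1)$. When it is not pinned, revealing all other non-target labels can only increase the mean square of its posterior mean. Let $\hat m_u$ be the posterior mean of $\sigma_u$ given $O$ and those labels.

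Without the pairs of $\Pi$ at $u$, this posterior mean would be $\tanh x_u$. Given the labels, those pairs are independent. Each has Kullback–Leibler divergence from $\operatorname{Bernoulli}(p)$ at most its $\chi^2$-divergence, which is

$$\eta^2:=\frac{\theta^2p}{1-p}=\frac{\lambda^2+o(1)}n.$$

So their conditional mutual information with $\sigma_u$ is at most $\eta^2\,\mathbb E\deg_\Pi(u)$. Orthogonality and Pinsker's inequality give

$$\mathbb E\,\hat m_u^2=\Psi(\mu)+\mathbb E(\hat m_u-\tanh x_u)^2\le\Psi(\mu)+2\eta^2\,\mathbb E\deg_\Pi(u).$$

By (10), $\bar\omega\le\Psi(\mu)+2\lambda^2/r+o(1)$. Lemma 5 and (9) now prove the upper bound.

For the matching defense, give each singleton $\{u\}$ weight one and the vote $(\mathbb 1[uv\text{ is an edge}]-p)\tanh x_u$. Let the empty set contribute $\sqrt d/\lambda$ times $x_v$, with $x_v$ truncated at $\pm\ln n$. By the central limit theorem,

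$$\frac\lambda{\sqrt d}\,\sigma_v\operatorname{vote}(G)\ \Rightarrow\ N(\gamma_1,\gamma_1).$$

For $r=o(\sqrt d)$, the probability that $\sigma_v\operatorname{vote}(G)>2r$ thus tends to $\alpha_1$. ∎

### 4.4 Comparing ClipCert with All Classifiers

**Theorem 5 (Optimality).** *Every classifier has clean accuracy at most $\alpha_*+o(1)$. Every classifier has robust accuracy at most $\alpha_0+o(1)$ at any $r\ge\lambda\sqrt d$.*

*Proof.* See Appendix E.

So neither the accuracy nor the order $\sqrt d$ in Theorem 3 can be improved. The accuracy $\alpha_0$ is attained by ignoring the graph, which completes Table 1.

## 5 Discussions and Limitations

**The constant is large.** The factor $(13L\Lambda)^{6K}$ is too large to give useful numerical certificates on common benchmarks. The improvement over voting is asymptotic, and we report no experiments. The analysis assumes exact real arithmetic, including for singular vectors.

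**Not every architecture is covered.** Lemmas 3 and 4 need Lipschitz derivatives, and (1) needs fixed aggregation weights. ReLU networks and attention fall outside the theorem.

**The cost is per target.** Each target needs its own backward passes, whereas voting classifies all nodes together.

**Scope of the one-hop limit.** Theorem 4 bounds what vote counting certifies, not the true robustness of the voting classifier. It does not cover divisions that depend on the test graph, or base classifiers trained on that graph.

**The transition window.** We do not determine the optimal accuracy at $r=\rho\sqrt d$ for fixed $0<\rho<\lambda$.

## 6 Related Work

**Certified defenses for GNNs:** Partitioning and voting were developed against data poisoning [9, 10] and adapted to graphs in [1, 2]. Gosch et al. [8] observe experimentally that fine edge partitions reduce a GNN to a feature-only classifier. Theorem 4 proves a limit of this kind for node-based divisions, with arbitrary base classifiers. Smoothing [3, 4, 12] gives sampled certificates, and convex relaxation [11] certifies feature changes on a fixed graph. Block models were used to study GNN robustness in [30].

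**Robust inference on random graphs:** Robust community detection [16, 17] controls the overall fraction of mistakes. Such a guarantee allows the attacker to choose which nodes are misclassified, so it does not protect a given target. Hopkins and Li [18] study inference of the root of a tree with corrupted leaves.

The closest algorithms are those of Ivkov and Schramm [13, 14]. They make approximate message passing robust to a corrupted principal minor, in average squared error. Step I adapts their spectral cleaning, which is related to the filtering in [15]. We make it deterministic with the charging rule of Bar-Yehuda and Even [19]. Lemma 2 parallels their stability analysis. At a single node it gives only the trivial bound $O(\sqrt r)$, which Step II improves to $O(\tau r)$.

**Influence functions:** Bounding influence is a classical principle of robust statistics [20]. First-order estimates of the effect of deleting data appear in [21, 22]. Our contribution is to clip inside the backward recursion and to prove that the resulting correction works when the malicious nodes are unknown and corrupt the derivatives themselves.

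**Probabilistic tools:** The recursion for $\gamma_t$, the concavity of $\Psi$ and their link to Bayes accuracy go back to [23]. We do not claim the clean-accuracy part of Theorem 5 as new, and prove it only for completeness. Pinning is from [27, 28]. Leave-one-out analysis of message passing is developed in [29].

## 7 Conclusion

On the contextual block model with fixed signal strengths and $\ln n\le d\le n/\ln n$, oblivious voting cannot certify a growing number of malicious nodes at more than one-hop accuracy. This loss is avoidable. ClipCert certifies smooth GNNs on diffuse graphs without changing their clean outputs. On the block model, it approaches the Bayes accuracy at a perturbation size of optimal order.

## A Properties of Ψ

For a uniform sign $\sigma$, the posterior mean of $\sigma$ given $\gamma\sigma+\sqrt\gamma Z$ is the tanh of that observation. Hence $t=\tanh(\gamma+\sqrt\gamma Z)$ satisfies $\mathbb E\,t^{2k-1}=\mathbb E\,t^{2k}$ for $k\ge1$. In particular $\Psi(\gamma)=\mathbb E\,t^2$, and $1-\Psi(\gamma)$ is the minimum mean squared error. Comparison with the best linear estimator gives $\Psi(\gamma)\ge\gamma/(1+\gamma)$.

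Gaussian integration by parts gives

$$\Psi'(\gamma)=\mathbb E[(1-t^2)(1-t)]=\mathbb E[(1-t^2)^2]\in(0,1].$$

The variable $\sqrt\gamma\,|\sqrt\gamma+Z|$ is stochastically increasing in $\gamma$, so $\Psi'$ is decreasing. Thus $\Psi$ is strictly increasing and concave, with $\Psi(\gamma)\le\gamma$.

The function $\mu+\lambda^2\Psi(\gamma)-\gamma$ is concave, positive at zero and eventually negative. It therefore has a single zero $\gamma_*$, and is nonnegative exactly on $[0,\gamma_*]$. The claims in Section 4.1 follow.

## B Proof of Theorem 2

We use [25, Theorem 5.2] in the following form. Suppose edges are independent, with probabilities at most $d'/n$ for some $d'\ge\ln n$. Then, with probability at least $1-n^{-2}$, the adjacency matrix is within $O(\sqrt{d'})$ of its mean in spectral norm.

Here $\mathbb E[A\mid\sigma]=\frac\lambda n(\sigma\sigma^\top-I)$. Taking $d'=2d$ gives a constant $\Lambda\ge1$ with $\Pr[\|A\|\le\Lambda]\ge1-n^{-2}$.

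Fix $k$. We bound the influences by downward induction on the layer, starting from $\|a_j^{k-1}\|\le\sqrt{q/d}$. Let $\ell\ge1$. Suppose that, with probability $1-o(1)$, all influences in layers $\ell,\dots,k-1$ are at most $\tau=c/\sqrt d$.

Fix $j\ne v$. On $G-j$, run the ordinary forward pass and then the backward pass (4) with this $\tau$. Let $b_i^{(j)}$ be the resulting matrices $\tilde b_i^\ell$. They depend only on $G-j$. With $U=V\setminus\{v,j\}$,

$$a_j^{\ell-1}=a_j^\ell P_j^\ell+\sum_{i\in U}A_{ij}\big(b_i^\ell-b_i^{(j)}\big)+\sum_{i\in U}A_{ij}b_i^{(j)}.\tag{11}$$

Suppose that $\|A\|\le\Lambda$ and the inductive bounds hold. Then the first term has norm at most $L\tau$. By Lemma 3 with $D=\{j\}$, $J=\emptyset$ and $s=1$, the second has norm at most $\Lambda R^2\tau$. Both bounds hold for all $j$ at once.

For the third term, condition only on $\sigma$ and $G-j$. We may assume that the matrix of $G-j$ has norm at most $\Lambda$, since $\|A\|\le\Lambda$ implies this. Clipping never increases a norm, so

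$$\max_i\|b_i^{(j)}\|\le2L\tau,\qquad\|b^{(j)}\|_U\le C_1:=L\Lambda\sqrt q\,(2L\Lambda)^K.$$

The entries $A_{ij}$ are conditionally independent. Each of the $q^2$ entries of the third term is therefore a sum of independent variables with:

- mean at most $\lambda C_1/\sqrt n$ in absolute value;
- variance at most $V_0=2C_1^2/n$;
- centered summands bounded by $M_0=2Lc/d$.

Bennett's inequality bounds the probability of a deviation above $t$ by $2\exp\big(-\frac t{2M_0}\ln(1+tM_0/V_0)\big)$. Take $t=c'/\sqrt d$, with $c'\ge\max\{32Lc,\,C_1^2/(Lc)\}$. The probability is then at most

$$2\exp\big(-8\sqrt d\,\ln(1+n/d^{3/2})\big).$$

For large $n$, we have $\sqrt d\ln(1+n/d^{3/2})\ge\frac14\ln n$. If $d\le\sqrt n$, this holds because $n/d^{3/2}\ge n^{1/4}$. Otherwise the left side is at least $\frac12\min\{\sqrt d,n/d\}\ge\frac12\ln n$.

So the probability is at most $2n^{-2}$. A union bound over $j$ and the $q^2$ entries shows that (11) is $O(1/\sqrt d)$ for all $j$, with probability $1-o(1)$. There are at most $K^2$ pairs $(k,\ell)$, which completes the proof. ∎

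## C Proof of Theorem 3

Put $\psi_t=\Psi(\gamma_t)$ and $\beta_t=\lambda(1-\psi_t)$. We use approximate message passing:

$$m^{-1}=0,\qquad m^0=\tanh x,\qquad m^t=\tanh\big(x+\lambda(Am^{t-1}-\beta_{t-1}m^{t-2})\big).$$

This is a smooth GNN with state $(m_i^t,m_i^{t-1})/2$. To keep the updates in the unit ball on all inputs, saturate the copied coordinate smoothly outside $[-\frac12,\frac12]$. The last layer outputs $(m_v^K,-m_v^K)/2$, so $\operatorname{gap}(G)=|m_v^K|$.

We use the following case of [26, Theorem 2.4].

> Let $W$ be symmetric with zero diagonal and independent centered entries above the diagonal. Suppose that $n\operatorname{Var}W_{ij}\to1$ uniformly over $i\ne j$, that $n\max\mathbb E|W_{ij}|^k\to0$ for every $k\ge3$, and that almost surely $\|W\|$ is eventually bounded by a constant. Fix a typical sequence of the pairs $(x_i,\sigma_i)$. Given Lipschitz functions $F_t$, set $\bar m^{-1}=0$, $\bar m^0=\tanh x$ and
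> $$y^t=W\bar m^{t-1}-\beta_{t-1}\bar m^{t-2},\qquad\bar m^t=F_t(y^t,x,\sigma).$$
> Let $(Y^t)$ be centered Gaussian and independent of $(x,\sigma)$, with $\operatorname{Cov}(Y^s,Y^t)=\mathbb E[M^{s-1}M^{t-1}]$. Here $M^0=\tanh x$ and $M^t=F_t(Y^t,x,\sigma)$. Suppose these covariance matrices are nonsingular and $\beta_t=\mathbb E\,\partial_yF_t(Y^t,x,\sigma)$ for $t\ge1$. Then, for each $t$, the empirical law of $(x_i,\sigma_i,y_i^1,\dots,y_i^t)$ converges almost surely in Wasserstein-2 distance to the law of $(x,\sigma,Y^1,\dots,Y^t)$.

Condition on the labels and features, and take $W=A-\mathbb E[A\mid\sigma]$. The variance condition holds because $\theta,p\to0$. Also $n\,\mathbb E|W_{ij}|^k=O(d^{1-k/2})$. The norm condition follows from [25] and the Borel–Cantelli lemma. Let

$$F_t(y,x,\sigma)=\tanh(x+\lambda^2\psi_{t-1}\sigma+\lambda y).$$

We claim that $\operatorname{Cov}(Y^s,Y^t)=\psi_{\min(s,t)-1}$. This is true for $Y^1$. If it holds up to time $t$, then $Y^1,\dots,Y^t$ are the values of a Brownian motion at times $\psi_0<\dots<\psi_{t-1}$. So for $s\le t$, the variable $M^s$ is the posterior mean of $\sigma$ given $x$ and $(\lambda\psi_{j-1}\sigma+Y^j)_{j\le s}$. These posterior means form a martingale, and $\sigma M^s$ has the law of $\tanh(\gamma_s+\sqrt{\gamma_s}Z)$. Hence $\mathbb E[M^sM^{s'}]=\psi_{\min(s,s')}$, which proves the claim up to time $t+1$.

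The $\psi_t$ are positive and strictly increasing, so the covariance matrices are nonsingular. Also $\mathbb E\,\partial_yF_t=\lambda(1-\psi_t)=\beta_t$. The cited theorem applies and gives $\langle\sigma,\bar m^t\rangle/n\to\psi_t$. Consequently,

$$\|A\bar m^t-W\bar m^t-\lambda\psi_t\sigma\|=o(\sqrt n).$$

Since $\|A\|$ is bounded and tanh is Lipschitz, induction gives $\|m^t-\bar m^t\|=o(\sqrt n)$. The nodes are exchangeable, so

$$\sigma_vm_v^K\ \Rightarrow\ \tanh(\gamma_K+\sqrt{\gamma_K}Z).$$

Choose $K$ and then $g_0>0$ so that this limit exceeds $g_0$ with probability above $\alpha_*-\varepsilon/2$. When $\sigma_vm_v^K>g_0$ and the graph is diffuse, Theorem 1 certifies the correct label for all $r<g_0\sqrt d/(2Cc_0)$. Theorem 2 completes the proof. ∎

## D Proof of Lemma 5

**Pinning.** Let $u,u'$ be independent uniform non-target nodes. Sum $I(\sigma_u;\sigma_{u'}\mid O^+)$ over the possible numbers of pinned nodes. By the chain rule, this sum is at most $H(\sigma_u)=\ln2$. The average term is therefore at most $(\ln2)/\sqrt n$. By Pinsker's inequality,

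$$\mathbb E\,\Xi=o(1),\qquad\text{where }\ \Xi=\frac1{n^2}\sum_{u,u'\neq v}\big|\operatorname{Cov}(\sigma_u,\sigma_{u'}\mid O^+)\big|.\tag{12}$$

**Replacing labels by posterior means.** Condition on $O^+$, and put $\omega=\|m\|^2/n$. Take as reference measure the law in which the edges at $v$ are independent $\operatorname{Bernoulli}(p)$ variables. Let $\chi_u$ be their standardized indicators, and let $\eta=\theta\sqrt{p/(1-p)}$.

Given $\sigma_v=y$, the edges at $v$ have density

$$\mathcal L_y=\mathbb E\Big[\prod_u(1+y\eta\sigma_u\chi_u)\ \Big|\ O^+\Big],$$

where the expectation is over the labels. We compare it with the product density $\mathcal L'_y=\prod_u(1+y\eta m_u\chi_u)$. For independent posterior samples $\sigma,\sigma'$,

$$\|\mathcal L_y-\mathcal L'_y\|_2^2=\mathbb E\prod_u(1+\eta^2\sigma_u\sigma'_u)-2\,\mathbb E\prod_u(1+\eta^2\sigma_um_u)+\prod_u(1+\eta^2m_u^2).$$

Since $n\eta^2\to\lambda^2$, the three products are uniformly within $o(1)$ of

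$$e^{\lambda^2\langle\sigma,\sigma'\rangle/n},\qquad e^{\lambda^2\langle\sigma,m\rangle/n},\qquad e^{\lambda^2\omega}.$$

Both random overlaps lie in $[-1,1]$, have conditional mean $\omega$, and have conditional variance at most $2\Xi$. By (12), the expected total variation distance between the two densities is $o(1)$. Replacing $\mathcal L_y$ by $\mathcal L'_y$ thus changes the optimal accuracy and the minimum mean squared error by $o(1)$.

**The product model.** Here half the posterior log-odds of $\sigma_v$ equals

$$x_v+\sum_u\operatorname{artanh}(\eta m_u\chi_u).$$

Given $\sigma_v=y$, the summands are independent and of size $O(\theta)$. Replacing artanh by the identity has expected absolute error $O(d\theta^3)=o(1)$. The resulting sum has mean $y\lambda^2\omega+o(1)$ and variance $\lambda^2\omega+o(1)$.

By Lindeberg's theorem, the half log-odds is asymptotically $N(y\Gamma,\Gamma)$ with $\Gamma=\mu+\lambda^2\omega$. This is uniform in $m$, as one sees by passing to subsequences on which $\omega$ converges. So the optimal accuracy is $\Phi(\sqrt\Gamma)+o(1)$, and the mean square of the posterior mean is $\Psi(\Gamma)+o(1)$.

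Both functions of $\Gamma$ are concave, and $\mathbb E\,\omega=\bar\omega$. Jensen's inequality completes the proof. ∎

## E Proof of Theorem 5

**Clean accuracy.** Apply Lemma 5 with $O=G-v$. Let $\omega_n$ be the mean square of a node's posterior mean when all of $G$ is observed and the pinned nodes are drawn from all of $V$. By symmetry, it is the same for every node.

The two pinning procedures can be coupled to agree with probability $1-o(1)$. Since $G$ determines $G-v$, we get $\bar\omega\le\omega_n+o(1)$. Lemma 5 gives $\omega_n\le\Psi(\mu+\lambda^2\bar\omega)+o(1)$.

So $\gamma=\limsup(\mu+\lambda^2\bar\omega)$ satisfies $\gamma\le\mu+\lambda^2\Psi(\gamma)$. By Appendix A, $\gamma\le\gamma_*$. The accuracy bound in Lemma 5 now gives the first claim.

**Robust accuracy.** Let $k=\lfloor\lambda\sqrt d/2\rfloor$. The attacker deletes $k$ uniformly chosen edges from $v$ to its own class. It also adds $k$ uniformly chosen missing edges from $v$ to the other class. This is possible with probability $1-o(1)$, and is a $2k$-perturbation.

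Condition on labels for which both classes have $(1+o(1))n/2$ nodes, an event of probability $1-o(1)$. Let $n_+$ count the other nodes in the target's class, and $n_-$ those in the opposite class. After the attack, the two neighbor counts are distributed as

$$\operatorname{Bin}\big(n_\pm,p(1\pm\theta)\big)\mp k.$$

Their means are $n_\pm p+o(\sqrt d)$, and their variances are $(1+o(1))d/2$. By the local limit theorem for binomials, they are within $o(1)$ of $\operatorname{Bin}(n_\pm,p)$ in total variation. Given the counts, the neighbor sets are uniform.

The joint law of the labels and the attacked graph is therefore within $o(1)$ of one in which the edges at $v$ are independent of everything else. Under that law, only $x_v$ carries information about $\sigma_v$, and the best accuracy is $\Phi(\sqrt\mu)=\alpha_0$. Robust accuracy is at most the accuracy under this attack. ∎
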